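# How Many State Representations Can Be Equally Good? Sharp Bounds for State-Adaptive Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

In state-adaptive model averaging, different subsets of the state variables can support equally accurate weighting rules. We determine how far this ambiguity can go. With $M$ candidate models and independent states, the largest possible number of states that each deliver a share $\theta$ of the gain over fixed weights is of exact order $M\theta^{-2}\log T$, where $1/T$ is the normalized size of that gain. Gaussian-copula dependence multiplies this number by the largest eigenvalue of the latent correlation matrix. For fixed $s$ and bounded dependence, every $s$-state support within $\ell$ of the full-state risk contains one of $O((M\log(1/\ell))^s)$ near-optimal cores, and this order is attained. These bounds do not involve the number of available states. They require neither correct specification, identified weights, smoothness, nor curvature. For regular libraries, a predictor has at most $\binom{M+s-2}{s}$ minimal exact supports of size at most $s$, and equality occurs with independent states.

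**Keywords:** Adaptive model averaging; Partial identification; Selection frequencies; Value of information; Matrix entropy.

## 1 Introduction

A state-adaptive average combines fixed predictive models with weights that depend on observable states. When the weights use only a few states, it is tempting to read those states as the explanation of when each model works. That reading is weakened if many other subsets would have done equally well.

Arvanitis and Stengos (2026), henceforth AS, make this difficulty central to their analysis. Their population target is a set of supports and weight functions. In their growth application, the bootstrap visits forty supports while predictions remain comparatively stable. They point to two sources of ambiguity, correlated states and locally substitutable models, but do not bound its extent. We ask how many different state representations can be optimal, or nearly so, at the same time.

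For unrestricted regression, the exact version of this question has a classical answer. The minimal sufficient set of covariates is unique under a positive density (Pearl, 1988; Ruan et al., 2025), whereas degenerate distributions can have exponentially many such sets (Statnikov et al., 2013). Uniqueness fails for model averaging even with independent states, because different weights can produce the same prediction. Research on sets of near-optimal models has studied when they contain simple members (Semenova et al., 2022; Fox et al., 2026). We know of no earlier bound on the number of tied supports of a weighting rule.

The closest quantitative results limit what independent signals can reveal about one target. They include the level-one inequality (Talagrand, 1996; Chang, 2002) and the information constraints of He et al. (2021). The entropy proof of the level-one inequality (Impagliazzo et al., 2014) extends to decisions among finitely many actions, at the cost of a factor equal to their number. Model averaging has a simplex of actions, and discretizing it makes that factor exponential in $M$.

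We obtain linear dependence on $M$ by encoding the conditional regret of all weight vectors in one positive semidefinite matrix. The entropy of this matrix acts as a budget that competing supports must share. This use of matrix entropy is inspired by lower bounds for quantum random access codes (Nayak, 1999; see also Ben-Aroya et al., 2008). The entropy inequality itself is a variant of known Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin, 2009; Berta et al., 2019; De Palma and Trevisan, 2021).

There are four results. First, a selection rule that captures a fixed share of the attainable gain must select some state with a frequency that does not vanish as states are added. Second, the implied bound on near ties is sharp, up to an absolute constant, in all of its parameters jointly. Third, the near-optimal supports are organized around a short list of cores. Fourth, for regular libraries, the maximal number of minimal exact representations is a binomial coefficient.

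Section 2 defines the objects, Section 3 states the theory, and Section 4 applies it to threshold models. Section 5 concludes. Proofs are collected in the Supplement.

## 2 State Representations and Their Regret

Let $(Y,X,S)$ be an observation with $\mathbb E Y^2<\infty$ and $S\in\mathbb R^d$. The library $f=(f_1,\dots,f_M)^\top$, $M\ge2$, consists of fixed square-integrable functions of $(X,S)$. Write $[d]=\{1,\dots,d\}$ and $\mathcal A_s=\{A\subseteq[d]:|A|\le s\}$ for $s\geq 1$. Let $\Delta^M$ be the probability simplex, with vertices $e_1,\dots,e_M$.

A *gate* on the support $A$ is a measurable $\Delta^M$-valued function of $S_A$. Its risk and the associated profile risk are
$$
R(w,A)=\mathbb E\big[(Y-w(S_A)^\top f)^2\big],\qquad L(A)=\min_w R(w,A).
$$
The minimum is attained by the minimum-norm minimizer of the conditional risk given $S_A$. Continuous gates give the same infimum. Define
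$$
G(A)=L(\varnothing)-L(A),\qquad D(A)=L(A)-L([d]),\qquad \bar G=G([d])=D(\varnothing).
$$
Thus $G(A)$ is the gain over the best fixed weights, $\bar G$ is the total attainable gain, and $D(A)$ is the part that $A$ misses. A neural or Sobolev gate on $A$ gains at most $G(A)$.

The conditional regret of $w\in\Delta^M$ is
$$
\phi_S(w)=R_S(w)-\min_{v\in\Delta^M}R_S(v),\qquad R_S(w)=\mathbb E[(Y-w^\top f)^2\mid S].
$$
Consequently,
$$
D(A)=\mathbb E\Big[\min_{w\in\Delta^M}\mathbb E[\phi_S(w)\mid S_A]\Big]. \tag{1}
$$

A support $A$ *carries* a predictor $g$ if $g=w(S_A)^\top f$ almost surely for some gate on $A$. The optimal full-state predictor is unique by strict convexity of squared loss, and its carriers are the supports with $D(A)=0$. Any superset of a carrier is a carrier, so the objects to count are the inclusion-minimal ones.

## 3 Theory

### 3.1 Setup and Regularity Conditions

The results on near ties use two conditions.

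**Assumption 3.1 (Bounded conditional regret).** *For a constant $0<\Lambda<\infty$, $\sum_{m=1}^M\phi_S(e_m)\le\Lambda$ almost surely.*

Since $\phi_S(e_m)\le\mathbb E[(f_m-\mathbb E[Y\mid X,S])^2\mid S]$, Assumption 4.2 of AS implies this condition with $\Lambda=O(M)$. Averaging over the vertices shows that $\bar G\le\Lambda/M$.

**Assumption 3.2 (State dependence).** *One of the following holds.*

*(i) The states are independent. In this case set $\kappa=1$.*

*(ii) $S_j=F_j(U_j)$, where each $F_j$ is strictly increasing and $U\sim N(0,\Omega)$ for a correlation matrix $\Omega$, and*
$$
\kappa:=\frac{\lambda_{\max}(\Omega)}{\min_{1\le|A|\le s}\lambda_{\min}(\Omega_{AA})}<\infty .
$$

When $s=1$, case (ii) gives $\kappa=\lambda_{\max}(\Omega)$. Neither assumption restricts collinearity among the models.

### 3.2 Selection Frequencies and Near Ties

The basic result concerns a random extension of a support $C$. The case $C=\varnothing$ describes selection from scratch.

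**Theorem 3.3 (Frequency inequality).** *Suppose Assumptions 3.1 and 3.2 hold. Let $C\in\mathcal A_s$ satisfy $D(C)>0$, let $\pi$ be a probability distribution on $\{A\in\mathcal A_s:A\supseteq C\}$, and put $p=\max_{j\notin C}\pi\{A:j\in A\}$. Then*
$$
\sum_A\pi_A\left(\frac{D(C)-D(A)}{D(C)}\right)^2\le 9\,\kappa M p\,\log\!\left(1+\frac{4\Lambda}{D(C)}\right). \tag{2}
$$

The left side measures shares of the remaining gain, and the size of that gain enters only through a logarithm. This matters because adaptive weighting often improves on fixed weights by very little.

To assess sharpness, take $s=1$. Consider all $d$ and all populations with $M$ models that satisfy both assumptions, have dependence index at most $\kappa$, and have $\bar G\ge\Lambda/T$. Let $N^\star(M,\kappa,\theta,T)$ be the largest value of
$$
\#\{j:G(\{j\})\ge\theta\bar G\}
$$
over these populations.

**Theorem 3.4 (Number of nearly tied states).** *For all $M\ge2$, integers $\kappa\ge1$, $\theta\in(0,1]$, and $T\ge\max\{3M,e^8\}$,*
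$$
\frac{\kappa M\log T}{32\,\theta^2}\;\le\;N^\star(M,\kappa,\theta,T)\;\le\;\frac{9\,\kappa M\log(1+4T)}{\theta^2}.
$$

In the worst case, the two sources of ambiguity therefore multiply. Correlation contributes the factor $\kappa$, and substitutability contributes $M\log T$. At $\theta=1$, on the order of $M\log T$ independent states can each attain the full-state risk alone. Conversely, if $N$ states each deliver a share $\theta$ of a positive gain, then
$$
\bar G\le\frac{4\Lambda}{\exp\{\theta^2N/(9\kappa M)\}-1}.
$$
A gain with very many unrelated explanations must be exponentially small.

### 3.3 Cores of the Near-Optimal Set

Larger supports can overlap, and they can be padded with irrelevant states. The next result accounts for both possibilities.

**Theorem 3.5 (Near-optimal cores).** *Suppose Assumptions 3.1 and 3.2 hold. For $0<\ell\le\Lambda$ and $0<\eta\le1$, set*
$$
b=9(1+1/\eta)^2\,\kappa M\log(1+4\Lambda/\ell).
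$$

*(a) There is a family $\mathcal C\subseteq\mathcal A_s$ with $|\mathcal C|\le s!\,b^s$ such that every $C\in\mathcal C$ has $D(C)\le(1+\eta)\ell$, and every $A\in\mathcal A_s$ with $D(A)\le\ell$ contains a member of $\mathcal C$.*

*(b) Let $M=sm$ for an integer $m\ge2$. There are correctly specified populations with independent states, and arbitrarily small ratios $\ell/\Lambda$, for which every family with these two properties has at least $\{\tfrac12(m-1)\log(\Lambda/\ell)\}^s$ members.*

For fixed $s$, $\eta$, and $\kappa$, the order $(M\log(\Lambda/\ell))^s$ is thus unimprovable. If the sparsity budget binds, part (a) applies with $\ell$ equal to $\min_{A\in\mathcal A_s}D(A)$ plus the desired tolerance.

### 3.4 Exact Ties

The logarithms above come from libraries whose redundancy changes on rare events. When redundancy is stable, exact ties can be counted exactly, under much more general state dependence. Define the space of undetectable weight changes
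$$
V_A(S_A)=\big\{u\in\mathbb R^M:\mathbf 1^\top u=0,\ u^\top\mathbb E[ff^\top\mid S_A]\,u=0\big\}.
$$

**Assumption 3.6 (Regular library).** *The law of $S$ has the same null sets as the product of its marginals. The models are not all almost surely equal. For each $A\subseteq[d]$, $\dim V_A(S_A)$ almost surely equals a constant $\nu(A)$.*

The rank condition holds for analytic libraries with a positive density (Section S.4) and for the threshold libraries of Section 4. Define the *redundancy index* $r=\nu([d])-\nu(\varnothing)$. It satisfies $0\le r\le M-2$.

**Theorem 3.7 (Exact representations).** *Under Assumption 3.6, let $\mathcal F$ be the family of minimal carriers of any given predictor.*

*(a) For each $A\in\mathcal F$, there is a set of at most $r$ states whose exclusion leaves $A$ as the only member of $\mathcal F$.*

*(b) At most $\binom{r+s}{s}\le\binom{M+s-2}{s}$ members of $\mathcal F$ have size at most $s$. Together they involve at most $(r+1)s\le(M-1)s$ states.*

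*(c) For every $M\ge2$ and $s\ge1$, each of the bounds $\binom{M+s-2}{s}$ and $(M-1)s$ is attained with independent uniform states, polynomial models, and polynomial gates.*

Part (a) is an order condition: $M-2$ suitably chosen exclusion restrictions suffice to identify any minimal support. With two models, the classical uniqueness property holds. With three, a predictor can have $s+1$ minimal supports of size $s$, but no more.

### 3.5 Implications

The first consequence covers any estimator and any sampling scheme. It also covers a bootstrap distribution, conditionally on the data. Risk is evaluated under the population law.

**Corollary 3.8 (Accuracy forces repeated selection).** *Suppose Assumptions 3.1 and 3.2 hold and $\bar G>0$. If a random gate $(\widehat w,\widehat A)$ has $|\widehat A|\le s$ and $\mathbb E R(\widehat w,\widehat A)\le L(\varnothing)-\theta\bar G$ for some $\theta>0$, then*
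$$
\max_j\mathbb P(j\in\widehat A)\ge\frac{\theta^2}{9\kappa M\log(1+4\Lambda/\bar G)}.
$$

The cores can also be estimated without a separation condition.

**Corollary 3.9 (A short empirical list).** *Suppose Assumptions 3.1 and 3.2 hold, $\min_{A\in\mathcal A_s}D(A)=0$, and $0<\delta\le\Lambda/4$. Let $\widehat L$ satisfy $\max_{A\in\mathcal A_s}|\widehat L(A)-L(A)|\le\delta$. From $\widehat L$ and $\delta$ alone, one can construct at most*
$$
s!\,\{36\kappa M\log(1+\Lambda/\delta)\}^s
$$
*supports, each with $D(C)\le12\delta$. Every $A\in\mathcal A_s$ with $\widehat L(A)\le\min_{\mathcal A_s}\widehat L+2\delta$ contains one of them. In particular, every population-optimal $A\in\mathcal A_s$ does.*

The accuracy requirement corresponds to Assumption 3.20 in the Supplement of AS when their ideal gate classes attain $L$. If $\delta$ decreases polynomially in the sample size $n$, and $s,M,\kappa,\Lambda$ are fixed, the list has $O((\log n)^s)$ entries, whatever the value of $d$.

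## 4 Threshold Libraries

The growth application of AS uses $d=M$ models of the form
$$
f_m=X^\top\beta_m+k_m(S_m),
$$
where $k_m$ is piecewise linear with one kink. Suppose both slopes of each $k_m$ are nonzero and $(X,S)$ has a positive density on a bounded box.

Then $u\in V_A(z_A)$ exactly when
$$
\mathbf 1^\top u=0,\qquad \sum_m u_m\beta_m=0,\qquad u_m=0\ \ (m\notin A),\qquad \sum_{m\in A}u_mk_m(z_m)=0.
$$
The first three conditions define a fixed subspace. If it is nonzero, the fourth lowers its dimension by one for almost every $z_A$. Assumption 3.6 therefore holds, with
$$
r=\big(M-2-\dim\operatorname{aff}\{\beta_1,\dots,\beta_M\}\big)_+ .
$$

With seven models and four controls whose coefficient vectors are in general position, $r=1$. A predictor then has at most $s+1$ minimal carriers of size at most $s$, however strongly the states are correlated. For $s=3$, exact equivalence can account for at most four minimal representations of one predictor.

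With a common coefficient vector, as in the simulated mechanisms of AS, $r=M-2$, and ambiguity arises from ordinary interactions. For small $\varepsilon$, the predictor
$$
M^{-1}\mathbf 1^\top f+\varepsilon(f_1-f_2)(f_3-f_4)
$$
is carried both by $\{1,2\}$ and by $\{3,4\}$. Either factor can serve as the weight shift applied to the other.

## 5 Conclusion

Accurate prediction can coexist with uncertainty about the state representation, but that uncertainty has sharp limits. They depend on the size of the library, the dependence among states, and the logarithm of the relevant risk scale. The number of available states matters only through their dependence.

The constants in the near-tie bounds are too large to be informative with seven states, so those bounds are aimed at large state vectors. The exact-tie bound is informative in small systems as well. Our proof of the frequency inequality uses squared loss, and its extension to general convex losses is left open.

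## References

Arvanitis, S. and Stengos, T. (2026). Learning dimension-reduced state-adaptive model averaging in regime-dependent environments. Working Paper 12-2026, Athens University of Economics and Business.

Ben-Aroya, A., Regev, O., and de Wolf, R. (2008). A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. In *Proceedings of FOCS*.

Berta, M., Sutter, D., and Walter, M. (2019). Quantum Brascamp–Lieb dualities. arXiv:1909.02383.

Bollobás, B. (1965). On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16:447–452.

Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19:373–405.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113:399–419.

De Palma, G. and Trevisan, D. (2021). The generalized strong subadditivity of the von Neumann entropy for bosonic quantum systems. arXiv:2105.05627.

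Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90.

Fox, A., Orellana Mateo, S., Yadav, K., Sun, Y., Boner, Z., and Rudin, C. (2026). What the geometry of good models tells us. arXiv:2612.04475.

Füredi, Z. and Tuza, Z. (1985). Hypergraphs without a large star. *Discrete Mathematics*, 55:317–321.

Greenberg, S. and Mohri, M. (2014). Tight lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters*, 86:91–98.

He, K., Sandomirskiy, F., and Tamuz, O. (2021). Private private information. arXiv:2112.14356.

Impagliazzo, R., Moore, C., and Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28:173–176.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *The Annals of Statistics*, 11:286–295.

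Lieb, E. H. (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics*, 11:267–288.

Nayak, A. (1999). Optimal lower bounds for quantum automata and random access codes. In *Proceedings of FOCS*.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Ruan, F., Liu, K., and Jordan, M. (2025). A compositional kernel model for feature learning. arXiv:2509.14158.

Semenova, L., Rudin, C., and Parr, R. (2022). On the existence of simpler machine learning models. In *Proceedings of FAccT*.

Statnikov, A., Lytkin, N. I., Lemeire, J., and Aliferis, C. F. (2013). Algorithms for discovery of multiple Markov boundaries. *Journal of Machine Learning Research*, 14:499–566.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16:243–258.

# Supplement: Proofs

## S.1 Matrix Entropy and the Frequency Inequality

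Let $h(x)=x\log x-x+1\ge0$. For a random positive definite matrix $H$ with $\mathbb EH=I$, write
$$
\operatorname{Ent}(H)=\mathbb E\operatorname{tr}h(H)=\mathbb E\operatorname{tr}(H\log H).
$$
We use the following result of Lieb (1973, Theorem 3). The function
$$
\mathcal I(K,W)=\int_0^\infty\operatorname{tr}\big[W(K+uI)^{-1}W(K+uI)^{-1}\big]\,du
$$
is jointly convex in positive definite $K$ and symmetric $W$. For fixed $K$, it is a nonnegative quadratic form in $W$, equal to $\operatorname{tr}[W\frac{d}{dt}\log(K+tW)|_{t=0}]$.

The next lemma follows the semigroup argument of Carlen and Cordero-Erausquin (2009). De Palma and Trevisan (2021) prove related inequalities with quantum side information.

**Lemma S.1 (Sharing matrix entropy).** *Let $\xi$ be standard Gaussian in a Euclidean space. Let $H=H(\xi)$ be symmetric, with $\mathbb EH=I$ and eigenvalues in a fixed compact subset of $(0,\infty)$. If orthogonal projections $\Pi_i$ and weights $\pi_i\ge0$ satisfy $\sum_i\pi_i\Pi_i\preceq\omega I$, then*
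$$
\sum_i\pi_i\operatorname{Ent}\big(\mathbb E[H\mid\Pi_i\xi]\big)\le\omega\operatorname{Ent}(H).
$$

*Proof.* Put $H_t(x)=\mathbb EH(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi)$. For $t>0$, this function is smooth, has bounded derivatives, and obeys the same eigenvalue bounds. Gaussian integration by parts gives
$$
\frac{d}{dt}\operatorname{Ent}(H_t)=\mathbb E\operatorname{tr}\big[(\log H_t)(\Delta-x\cdot\nabla)H_t\big]=-\sum_a\mathbb E\,\mathcal I(H_t,\partial_aH_t),
$$
where $a$ runs through any orthonormal basis. Define a positive semidefinite matrix $J$ by
$$
a^\top Ja=\int_0^\infty\mathbb E\,\mathcal I(H_t,\partial_aH_t)\,dt .
$$
In $L^2$, $H_t\to H$ as $t\to0$ and $H_t\to I$ as $t\to\infty$. Hence $\operatorname{tr}J=\operatorname{Ent}(H)$.

Now apply the same identity to $H^\Pi=\mathbb E[H\mid\Pi\xi]$. We have $(H^\Pi)_t=\mathbb E[H_t\mid\Pi\xi]$. Its derivative is zero in directions in $\ker\Pi$, and equals $\mathbb E[\partial_aH_t\mid\Pi\xi]$ for $a$ in the range of $\Pi$. Joint convexity and Jensen's inequality give $\operatorname{Ent}(H^\Pi)\le\operatorname{tr}(\Pi J)$. Finally, $\sum_i\pi_i\operatorname{tr}(\Pi_iJ)\le\omega\operatorname{tr}J$. □

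*Proof of Theorem 3.3.*

**Step 1: A matrix representation of regret.** Let $w^\star(S)$ be a measurable minimizer of $R_S$. Put $g=w^\star(S)^\top f$ and $v=f-g\mathbf 1$. For $w\in\Delta^M$, we have $w^\top f=g+w^\top v$, so
$$
\phi_S(w)=w^\top\Sigma w+\zeta^\top w,\qquad \Sigma=\mathbb E[vv^\top\mid S],\qquad \zeta=2\,\mathbb E[(g-Y)v\mid S].
$$
The coordinate $\zeta_m$ is the derivative of $R_S$ at $w^\star$ in the feasible direction $e_m-w^\star$. It is therefore nonnegative.

Let $K$ be the $2M\times2M$ block-diagonal matrix with blocks $\Sigma$ and $\operatorname{diag}(\zeta)$. Let $x(w)=(w_1,\dots,w_M,\sqrt{w_1},\dots,\sqrt{w_M})^\top$. Then
$$
\phi_S(w)=x(w)^\top Kx(w),\qquad \|x(w)\|^2\le2,\qquad K\succeq0,\qquad \operatorname{tr}K=\sum_m\phi_S(e_m)\le\Lambda. \tag{3}
$$

**Step 2: The entropy budget.** Put $\tau=D(C)/4$, $\beta=1+\Lambda/\tau$, and $K_A=\mathbb E[K\mid S_A]+\tau I$. For $A\supseteq C$, define
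$$
H=K_C^{-1/2}(K+\tau I)K_C^{-1/2},\qquad H_A=\mathbb E[H\mid S_A]=K_C^{-1/2}K_AK_C^{-1/2}.
$$
Then $H_C=I$, and by (3) the eigenvalues of $H$ lie in $[1/\beta,\beta]$. Since $x\log x\le x\log\beta$ on this interval,
$$
\mathbb E[\operatorname{tr}h(H)\mid S_C]\le2M\log\beta. \tag{4}
$$

**Step 3: Dividing the budget.** The matrices just defined are functions of $S$. In case (i) of Assumption 3.2, we may therefore take $S_j=F_j(U_j)$, with quantile transformations $F_j$ and $\Omega=I$. In both cases, conditioning a function of $S$ on $U_A$ gives the same result as conditioning on $S_A$.

Write $U_j=a_j^\top\xi$, where $a_j$ is the $j$th column of $\Omega^{1/2}$ and $\xi$ is standard Gaussian. Let $\Pi_A$ project onto the span of $\{a_j:j\in A\}$, and set $\tilde a_j=(I-\Pi_C)a_j$. Then $\Pi_A-\Pi_C$ projects onto the span of $\{\tilde a_j:j\in A\setminus C\}$.

The Gram matrix of these vectors is a Schur complement in $\Omega_{AA}$. Its eigenvalues are thus at least $\underline\lambda=\min_{1\le|B|\le s}\lambda_{\min}(\Omega_{BB})$. It follows that
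$$
\sum_A\pi_A(\Pi_A-\Pi_C)\preceq\frac1{\underline\lambda}\sum_A\pi_A\sum_{j\in A\setminus C}\tilde a_j\tilde a_j^\top\preceq\frac p{\underline\lambda}(I-\Pi_C)\Omega(I-\Pi_C)\preceq\kappa pI .
$$
Given $\Pi_C\xi$, the vector $(I-\Pi_C)\xi$ is standard Gaussian on $\ker\Pi_C$. Applying Lemma S.1 conditionally and using (4), we obtain
$$
\sum_A\pi_A\,\mathbb E[\operatorname{tr}h(H_A)\mid S_C]\le2\kappa Mp\log\beta. \tag{5}
$$

**Step 4: From entropy to gain.** Let $\delta_A=(1-\lambda_{\min}(H_A))_+\in[0,1]$. Since $h\ge0$ and $h(x)\ge(1-x)^2/2$ on $(0,1]$,
$$
\delta_A^2\le2\operatorname{tr}h(H_A). \tag{6}
$$
Put $\mu_A=\min_w\mathbb E[\phi_S(w)\mid S_A]$, so that $\mathbb E\mu_A=D(A)$ by (1). We have $K_A\succeq(1-\delta_A)K_C$. Together with (3), this gives, simultaneously for all $w\in\Delta^M$,
$$
\mathbb E[\phi_S(w)\mid S_A]\ge(1-\delta_A)\mathbb E[\phi_S(w)\mid S_C]-\tau\delta_A\|x(w)\|^2\ge(1-\delta_A)\mu_C-2\tau\delta_A .
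$$
Hence $0\le D(C)-D(A)\le\mathbb E[(\mu_C+2\tau)\delta_A]$. By Cauchy–Schwarz,
$$
(D(C)-D(A))^2\le(D(C)+2\tau)\,\mathbb E\big[(\mu_C+2\tau)\,\mathbb E[\delta_A^2\mid S_C]\big].
$$
Average over $\pi$ and apply (5) and (6). The resulting upper bound is
$$
(D(C)+2\tau)^2\cdot4\kappa Mp\log\beta=9D(C)^2\kappa Mp\log\beta,
$$
which proves (2). □

## S.2 Sharpness of the Near-Tie Bound

*Proof of Theorem 3.4.* For the upper bound, apply (2) with $C=\varnothing$ and $\pi$ uniform on the qualifying singletons.

For the lower bound, put
$$
N=\Big\lfloor\frac{(M-1)\log T}{8\theta^2}\Big\rfloor,\qquad\vartheta=\min\{1,2\theta\}.
$$
The quantity inside the floor is at least one, so $N\ge M\log T/(32\theta^2)$. Let $W_1,\dots,W_N$ be independent and uniform on $(0,1)$. The states consist of $\kappa$ copies of each $W_i$. Assumption 3.2(ii) holds with $\lambda_{\max}(\Omega)=\kappa$.

Set $Q_i=\lceil MW_i\rceil$ and $N_m=\#\{i:Q_i=m\}$. Call $m$ *scarce* if $N_m\le(1-\vartheta)N/M$. At least one label is not scarce. Given the states, draw $X$ uniformly from the scarce labels, with $X=0$ if there are none. Take
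$$
Y=1,\qquad f_m=-\theta\,\mathbf 1\{X=m\}.
$$
A model whose label is not scarce has conditional risk one, which is the minimum. With the convention $w_0=0$,
$$
\phi_S(w)=\mathbb E[2\theta w_X+\theta^2w_X^2\mid S].
$$
Thus Assumption 3.1 holds with $\Lambda=3\theta$. Let $\rho=\mathbb P(X\ne0)$. Symmetry gives $\mathbb P(X=m)=\rho/M$, and therefore
$$
\bar G\ge2\theta\rho/M. \tag{7}
$$

The gate $e_{Q_i}$ has expected regret $(2\theta+\theta^2)\mathbb P(Q_i=X)$. By exchangeability,
$$
\mathbb P(Q_i=X)=\mathbb E\big[\mathbf 1\{X\ne0\}N_X/N\big]\le(1-\vartheta)\rho/M .
$$
Every state consequently satisfies
$$
D(\{j\})\le(1-\vartheta)(1+\theta/2)\bar G\le(1-\theta)\bar G .
$$
All $\kappa N$ states qualify. It remains to show that $\bar G\ge\Lambda/T$.

Let $q$ be the probability that label 1 is scarce. This event concerns $N$ Bernoulli trials with success probability $1/M$. If the success probability is changed to $(1-\vartheta)/M$, the event has probability at least $1/4$. For $N\le2$ or $\vartheta=1$, the outcome with no successes shows this. Otherwise, apply to the failures the bound of Greenberg and Mohri (2014): a $\mathrm{Binomial}(N,t)$ variable with $t>1/N$ is at least its mean with probability exceeding $1/4$.

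The likelihood ratio of the changed law to the original law has second moment $(1+\vartheta^2/(M-1))^N\le\sqrt T$. Cauchy–Schwarz gives
$$
q\ge\frac1{16\sqrt T}\ge\frac3T,
$$
because $\sqrt T\ge e^4>48$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability that no label is scarce is at most $(1-q)^M$. Since $3M/T\le1$,
$$
\rho\ge1-e^{-3M/T}\ge\frac{3M}{2T}.
$$
Now (7) yields $\bar G\ge3\theta/T=\Lambda/T$. □

## S.3 Near-Optimal Cores

*Proof of Theorem 3.5(a).* We combine (2) with the branching argument of Erdős and Rado (1960). Let $\mathcal N=\{A\in\mathcal A_s:D(A)\le\ell\}$, which we may assume is nonempty. We build a tree rooted at $\varnothing$ in which every node is contained in a member of $\mathcal N$. A node $C$ is a leaf if $D(C)\le(1+\eta)\ell$.

At any other node, choose a maximal collection $A_1,\dots,A_t\in\mathcal N$ of supersets of $C$ whose differences $A_i\setminus C$ are pairwise disjoint. These differences are nonempty because $C\notin\mathcal N$. Moreover,
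$$
\frac{D(C)-D(A_i)}{D(C)}\ge\frac{\eta}{1+\eta}.
$$
The uniform distribution on $A_1,\dots,A_t$ has $p=1/t$. Since $D(C)\ge\ell$, inequality (2) gives $t\le b$.

The children of $C$ are the sets $C\cup\{j\}$ with $j\in\bigcup_i(A_i\setminus C)$. There are at most $(s-|C|)b$ of them. By maximality, every member of $\mathcal N$ containing $C$ contains a child.

Nodes of size $s$ belong to $\mathcal N$ and are leaves. Thus every member of $\mathcal N$ contains a leaf. Since $b\ge1$, there are at most $s!\,b^s$ leaves. □

*Proof of Theorem 3.5(b).* Let $S_{ki}$, for $k\in[s]$ and $i\in[N]$, be independent and uniform on $[m]$. Index the models by $(k,a)\in[s]\times[m]$. Let $I_{ka}$ indicate that no state in group $k$ equals $a$. With $t_k=\sum_aw_{ka}$, define a positive semidefinite matrix $\Sigma(S)$ by
$$
w^\top\Sigma(S)w=\sum_k\big(t_k-\mathbf 1^\top w/s\big)^2+\sum_{k,a}I_{ka}w_{ka}^2 .
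$$
Take $Y=0$ and $f=\Sigma(S)^{1/2}X$, where $X$ is a vector of independent symmetric signs, independent of $S$. Then $R_S(w)=w^\top\Sigma(S)w$.

Choose one state $S_{ki_k}$ from each group. The gate placing weight $1/s$ on each model $(k,S_{ki_k})$ has zero risk. The population is therefore correctly specified, $\phi_S=R_S$, and all $N^s$ such supports have $D=0$. Each vertex has regret at most two, so we may take $\Lambda=2M$.

Put $q=(1-1/m)^N$. If $C$ contains no state from group $k$, then for every $w\in\Delta^M$,
$$
\mathbb E[\phi_S(w)\mid S_C]\ge(t_k-1/s)^2+\frac{q\,t_k^2}{m}\ge\frac{q}{4sM}.
$$
The last inequality follows by treating $t_k<1/(2s)$ and $t_k\ge1/(2s)$ separately.

With $\ell=q/(9sM)$, such a set has $D(C)>2\ell$ and cannot be a core. Each of the $N^s$ supports must therefore belong to $\mathcal C$ itself. For all large $N$,
$$
\log(\Lambda/\ell)=\log(18sM^2)+N\log\frac m{m-1}\le\frac{2N}{m-1},
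$$
which gives the stated bound. □

## S.4 Exact Representations

For a bounded measurable $u(S_A)$ with $\mathbf 1^\top u=0$, conditioning on $S_A$ shows that
$$
u(S_A)^\top f=0\ \text{a.s.}\quad\Longleftrightarrow\quad u(S_A)\in V_A(S_A)\ \text{a.s.} \tag{8}
$$
Apply (8) to the columns of the orthogonal projector onto $V_A$. This gives $V_A\subseteq V_B$ almost surely whenever $A\subseteq B$, so $\nu$ is nondecreasing. If $\nu([d])=M-1$, then (8) makes all models equal. Hence $0\le r\le M-2$.

To verify the rank condition for analytic libraries, suppose the models are real-analytic in a vector that includes $S$ among its coordinates and has a positive density on an open box. The codimension of $V_A(z_A)$ in $\mathbf 1^\perp$ is the dimension of the span of the functions $(f_m-f_M)(z_A,\cdot)$. It is at least $k$ exactly when some $k\times k$ determinant of their values at $k$ points is nonzero. Each such determinant is analytic in $z_A$, so the maximal codimension is attained almost everywhere.

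**Lemma S.2 (Conditional intersection property).** *Under Assumption 3.6, suppose $A$ and $B$ carry $g$ and $\nu(A\cup B)=\nu(B)$. Then $A\cap B$ carries $g$.*

*Proof.* Let $w$ and $w'$ represent $g$ on $A$ and $B$. Inclusion and equality of dimensions give $V_{A\cup B}=V_B$ almost surely. By (8),
$$
w(z_A)-w'(z_B)\in V_B(z_B)
$$
for almost every $z$ under the law of $S$, and hence under the product of its marginals.

Integrate out the coordinates in $A\setminus B$ under that product measure. The resulting average $\bar w(z_{A\cap B})$ of $w$ is a gate. The linear space $V_B(z_B)$ does not depend on the integrated coordinates, so $\bar w(z_{A\cap B})-w'(z_B)\in V_B(z_B)$ almost everywhere. Equivalence of the two measures and (8) give $\bar w(S_{A\cap B})^\top f=g$. □

*Proof of Theorem 3.7.* Call a sequence $A_0,\dots,A_t$ in $\mathcal F$ *expanding* if each $A_i$, $i\ge1$, has an element outside $B_{i-1}=A_0\cup\dots\cup A_{i-1}$. Each $B_{i-1}$ is a carrier. If $\nu(B_i)=\nu(B_{i-1})$, Lemma S.2 would make the proper subset $A_i\cap B_{i-1}$ of $A_i$ a carrier. Thus $\nu$ increases at every step, and
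$$
t\le r. \tag{9}
$$
The passage from (9) to a counting bound is a standard set-pair argument; compare Füredi and Tuza (1985).

(a) Fix $A\in\mathcal F$. While another member $A'$ remains, choose $j\in A'\setminus A$, exclude $j$, and discard every member containing $j$. The sequence consisting of $A$, followed by the chosen sets $A'$ in reverse order, is expanding. By (9), the excluded set $E_A$ has at most $r$ elements. It misses $A$ and meets every other member of $\mathcal F$.

(b) The inequality of Bollobás (1965) states that if finite sets satisfy $A_i\cap E_j=\varnothing$ exactly when $i=j$, then
$$
\sum_i\binom{|A_i|+|E_i|}{|A_i|}^{-1}\le1 .
$$
Apply it to the pairs $(A,E_A)$ with $|A|\le s$. Each summand is at least $\binom{r+s}{s}^{-1}$, which proves the first bound. A maximal expanding sequence among these members covers their union. By (9), it has at most $r+1$ terms, which proves the second.

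(c) Let $d=M+s-2$ and let $S$ be uniform on $(0,1)^d$. Write $\sigma_k$ for the $k$th elementary symmetric polynomial in the states, with $\sigma_0=1$. Take
$$
f_k=\sigma_{M-1-k}\quad(1\le k<M),\qquad f_M=0,\qquad g=M^{-1}\mathbf 1^\top f+\varepsilon\sigma_{M-1}.
$$
This polynomial library satisfies Assumption 3.6.

For $|A|=s$, expand $\prod_{j\in A}(1+tS_j)^{-1}=\sum_{k\ge0}c_k(S_A)t^k$ as a formal power series. The $c_k$ are polynomials, $c_0=1$, and
$$
\Big(\sum_k\sigma_kt^k\Big)\Big(\sum_kc_k(S_A)t^k\Big)=\prod_{j\notin A}(1+tS_j).
$$
The right side has degree $M-2$ in $t$. Comparing coefficients of $t^{M-1}$ gives
$$
\sigma_{M-1}=-\sum_{k=1}^{M-1}c_k(S_A)f_k .
$$
For small $\varepsilon>0$, the weights $w_k=1/M-\varepsilon c_k(S_A)$ for $k<M$, together with $w_M=1-\sum_{k<M}w_k$, form a gate representing $g$.

If $|A|<s$, at least $M-1$ states lie outside $A$. With $S_A$ fixed, $g$ has degree $M-1$ in those states, whereas every model has degree at most $M-2$. Such a set cannot carry $g$. The minimal carriers are therefore exactly the $\binom{M+s-2}{s}$ sets of size $s$.

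For the bound $(M-1)s$, start from the example with $s=1$ and replace each of its $M-1$ variables by the product of a separate block of $s$ independent uniform states. Each block carries $g$. Given any proper subset of one block, the $M-1$ products still have a joint density, so the degree argument shows that this subset does not carry $g$. The $M-1$ disjoint blocks are thus minimal carriers. □

## S.5 Statistical Consequences

*Proof of Corollary 3.8.* Since $R(\widehat w,\widehat A)\ge L(\widehat A)$, we have $\mathbb EG(\widehat A)\ge\theta\bar G$. Apply (2) with $C=\varnothing$ and $\pi$ equal to the law of $\widehat A$, and use Jensen's inequality. □

*Proof of Corollary 3.9.* Put $\widehat D=\widehat L-\min_{\mathcal A_s}\widehat L$, so that $|\widehat D-D|\le2\delta$ on $\mathcal A_s$. Run the construction in the proof of Theorem 3.5(a) on the family $\{A\in\mathcal A_s:\widehat D(A)\le2\delta\}$. Declare $C$ a leaf when $\widehat D(C)\le10\delta$.

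This family contains every population optimum, and all its members have $D\le4\delta$. Internal nodes have $D>8\delta$, and leaves have $D\le12\delta$. The same branching bound therefore applies with $\ell=4\delta$ and $\eta=1$, giving $b=36\kappa M\log(1+\Lambda/\delta)$. □
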